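\documentclass[11pt,a4paper]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,stmaryrd}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Hs}{\mathscr{H}}
\newcommand{\Ms}{\mathscr{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\fn}{\mathfrak{n}}
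\newcommand{\ft}{\mathfrak{t}}
\DeclareMathOperator{\ad}{ad}

\title{\textbf{Characterization of the Group Generated by Supercharges and its Application to Quantum Control}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In a unitary representation of a finite-dimensional Lie supergroup, the odd elements act by self-adjoint operators called supercharges. We determine the action of the closed group they generate on any subspace where they act irreducibly. Either they satisfy canonical commutation relations there, or they satisfy canonical anticommutation relations up to additive constants, or the group induces every unitary transformation of the subspace up to a phase. We apply this to the Schr\"odinger equation, with real controls, of a linear control system on the supergroup. Assume a rank condition on the odd control vectors, a drift with a basis of eigenvectors, and a nonscalar supercharge. Then the equation is approximately controllable on the unitary group if and only if the supercharges act irreducibly and satisfy neither kind of canonical relations, apart from three controllable Clifford modules of dimension at most four. The method also gives a controllable system with one bosonic and one fermionic input in every irreducible unitary lowest weight module of the Neveu--Schwarz algebra with positive central charge.
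\end{abstract}

\noindent\textbf{Keywords:} Controllability, Lie supergroup, Unitary representation, Supercharge, Quantum control system\\

\noindent\textbf{MSC (2020):} 93B05, 81Q93, 81Q60, 17B10, 58A50

\tableofcontents

\section{Introduction}

A supersymmetric quantum system has two kinds of observables that can be coupled to external fields. The even ones generate an ordinary Lie group. The odd ones, the supercharges, exchange bosons and fermions; the Jaynes--Cummings coupling is a familiar example. Both lie in one Lie superalgebra, usually of finite dimension, and it is natural to ask whether a rank condition in this superalgebra decides controllability. The difficulty is that supercharges close under anticommutators, while unitary evolutions compose through ordinary commutators. These commutators leave the superalgebra, and it is not evident what they generate.

Rank conditions on Lie groups go back to Jurdjevic and Sussmann \cite{JS}, and Ayala and Tirao \cite{AT} developed them for linear systems. Sahoo, Pati and Khuntia \cite{SPK} recently introduced linear systems with even and odd inputs on Lie supergroups, with supersymmetric dynamics and the super KdV equation as motivation. They proposed two tests, the Lie superalgebra rank condition (LSARC) and the super ad-rank condition. Their states and inputs are Grassmann-valued. Here we study the Schr\"odinger equation defined by the same data, whose inputs are real numbers.

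For ordinary Lie groups, the passage to the Schr\"odinger equation gives a negative answer. Huang, Tarn and Clark \cite{HTC} showed that Hamiltonians from a finite-dimensional Lie algebra confine the state to a finite-dimensional orbit, as happens for the forced harmonic oscillator \cite{MR}. Positive results in infinite dimension therefore use Hamiltonians of higher degree \cite{LB}, nonresonant spectra \cite{CMSB,Keyl}, or the Lie--Galerkin condition of Boscain, Caponigro and Sigalotti \cite{BCS}. The last allows resonances, but has to be verified on infinitely many truncations of each system. The closest earlier results concern particular spin--boson models. They include the work of Keyl, Zeier and Schulte-Herbr\"uggen \cite{KZS} on atoms in a cavity, results for almost all parameters of the driven Rabi and Jaynes--Cummings models \cite{BMPS,Liang}, and the analysis of the Tavis--Cummings interaction by Deliyannis and Marvian \cite{DM}. We know of no earlier criterion for general Lie superalgebras.

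We show that for Lie supergroups the answer is positive, with two exceptions. Consider any unitary representation of a finite-dimensional Lie supergroup, and any subspace on which the supercharges act irreducibly. Theorem \ref{main} says that they generate every special unitary transformation of this subspace, unless they are free Bose fields or, up to constants, free Fermi fields. Inequivalent subspaces of the non-free kind are steered independently. Theorem \ref{control} deduces a necessary and sufficient condition for approximate controllability. It assumes a nonscalar supercharge, a rank condition weaker than the super ad-rank condition, and a drift with a basis of eigenvectors. The spectrum may be completely resonant and the inputs arbitrarily small. With unbounded inputs and a stronger rank condition, the spectral assumption can be dropped and the time taken arbitrarily short.

The proof uses no classification of superalgebras or of their representations. Its starting point is that the square of a supercharge $Q$ is again a symmetry, and that a pair of distinct spectral values $\lambda,\mu$ of $Q$ is determined by $\lambda-\mu$ and $\lambda^2-\mu^2$. Supersymmetry thus supplies a nonresonance condition. Several ingredients come from elsewhere. That a quadratic term makes a spin controllable is familiar from \cite{MJD}. The root decomposition in Lemma \ref{energy} is a version of the one used by Neeb and Salmasian \cite{NS}. Lemma \ref{pair} combines the anticommuting self-adjoint operators of \cite{Ped} with the polynomial approximation method of ensemble control \cite{LK}. The operator in \eqref{sc} is the Scasimir element of $\mathfrak{osp}(1|2)$, see \cite{ABF}.

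Section \ref{sec2} fixes the definitions and the analytic tools. Section \ref{sec3} characterizes the group generated by the supercharges. Section \ref{sec4} proves the controllability criterion, treats the Neveu--Schwarz algebra and gives examples. Section \ref{sec5} concludes.

\section{Preliminaries}\label{sec2}

Throughout, $\Hs$ is a separable Hilbert space and $U(\Hs)$ carries the strong topology. We write $[A,B]=AB-BA$ and $\{A,B\}=AB+BA$ for operators of any parity, and reserve $\llbracket\cdot,\cdot\rrbracket$ for the superbracket. An essentially self-adjoint operator and its closure are denoted by the same letter. For operators on an invariant dense domain, $T^*$ is the formal adjoint.

Let $\mathcal G$ be a finite-dimensional Lie supergroup, with underlying Lie group $G_0$ and Lie superalgebra $\fg=\fg_0\oplus\fg_1$. Following \cite{CCTV,NS}, a \emph{unitary representation} of $\mathcal G$ consists of two pieces of data. The first is a unitary representation $\pi$ of $G_0$ on $\Hs$; we let $\cD$ be its space of smooth vectors and put $\widehat Y=-i\,d\pi(Y)$ for $Y\in\fg_0$. The second is a linear map $\Xi\mapsto\widehat\Xi$ from $\fg_1$ to the symmetric operators $\cD\to\cD$ such that
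\begin{equation}\label{rep}
\{\widehat\Xi,\widehat\Xi'\}=\widehat{\llbracket\Xi,\Xi'\rrbracket},\qquad
\pi(g)\,\widehat\Xi\,\pi(g)^{-1}=\widehat{\mathrm{Ad}(g)\Xi}.
\end{equation}
Then $i[\widehat Y,\widehat Z]=\widehat{\llbracket Y,Z\rrbracket}$ for $Y\in\fg_0$ and $Z\in\fg$. The usual definition also asks for a grading of $\Hs$, which we do not need.

The \emph{supercharges} are the elements of $\cQ=\{\widehat\Xi:\Xi\in\fg_1\}$. If $Q\in\cQ$, then $Q^2=\widehat Y$ for some $Y\in\fg_0$, so $Q^2$ is essentially self-adjoint. Hence $(Q\pm i)(Q\mp i)\cD$ is dense, $Q$ is essentially self-adjoint, and $e^{itQ^2}\in\pi(G_0)$.

Let $\cK$ be the closed subgroup of $U(\Hs)$, and $\cN$ the von Neumann algebra, generated by all $e^{iQ}$ with $Q\in\cQ$. A \emph{multiplet} is a minimal nonzero closed $\cN$-invariant subspace $\Ms$. The multiplets equivalent to $\Ms$ span a subspace $\Ms\otimes\mathscr L$. The projection $e$ onto it is a minimal central projection of $\cN$, and $\cN e=B(\Ms)\otimes1$. We identify $B(\Ms)$ with $\cN e$, and a unitary $U$ of $\Ms$ with $U\otimes1+(1-e)$. If $\dim\Ms=\infty$, we put $SU(\Ms)=U(\Ms)$. In every case, $SU(\Ms)$ is the closure of the union of the special unitary groups of the finite-dimensional subspaces of $\Ms$.

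We use two standard facts, in which $C$ and $C_n$ are essentially self-adjoint on a subspace $W$.
\begin{itemize}
\item[(F1)] If $F:[0,\infty)\to U(\Hs)$ is continuous, $F(0)=1$ and $F'(0)w=iCw$ for $w\in W$, then $F(t/n)^n\to e^{itC}$ for $t\ge0$ \cite{Ch}.
\item[(F2)] If $C_nw\to Cw$ for $w\in W$, then $e^{itC_n}\to e^{itC}$ \cite[Theorems VIII.21 and VIII.25]{RS}.
\end{itemize}
A self-adjoint operator $A$ is called a \emph{generator} of a closed group $\cL\subset U(\Hs)$ if $e^{itA}\in\cL$ for all $t\in\R$.

\begin{lemma}\label{lie}
Let $A_1,\dots,A_r:W\to W$ be essentially self-adjoint generators of $\cL$. Let $C$ belong to the real Lie algebra they generate under $i[\cdot,\cdot]$. If $C$ is essentially self-adjoint on $W$, then it is a generator of $\cL$.
\end{lemma}

\begin{proof}
Apply a product of factors $e^{\pm isA_j}$ to $w\in W$. Since $W$ is invariant under the $A_j$ and the factors are unitary, Taylor's formula shows that the result has an asymptotic expansion in $s$, given by the product of the formal series. If $C$ is an iterated bracket of length $n$, the corresponding group commutator therefore sends $w$ to $w+is^nCw+O(s^{n+1})$. By reparametrizing, inverting and multiplying such curves we obtain, for any $C$ in the Lie algebra, a curve in $\cL$ to which (F1) applies.
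\end{proof}

Given a self-adjoint operator $H\ge0$, let $V_E$ be its spectral subspace for $[0,E]$, and let $V=\bigcup_EV_E$. An operator $A:V\to V$ has \emph{order} $p$ if, for some constant $C$ and all $E\geq 0$,
$$AV_E\subset V_{E+C},\qquad \|Av\|\le C(1+E)^p\|v\|\quad(v\in V_E).$$
Orders add under products, and $\|A^nv\|\le C_v^n(n!)^p\|v\|$. So a symmetric operator of order $1$ is essentially self-adjoint on $V$, by the analytic vector theorem \cite{Nel}. If it has order $\frac12$, the power series of $e^{isA}v$ converges for all $s\in\R$ and $v\in V$.

Let $\cE$ be the real span of the squares of the supercharges. By \eqref{rep}, it is a Lie algebra under $i[\cdot,\cdot]$ which acts on $\cQ$. The subscript $\CC$ denotes complexification.

\begin{lemma}\label{energy}
There are an abelian subalgebra $\ft\subset\cE$ and an element $H\ge0$ of $\ft$ with the following properties.
\begin{enumerate}
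\item $\cQ_\CC$ is the direct sum of the weight spaces $\cQ^\alpha=\{T:[h,T]=\alpha(h)T\text{ for all }h\in\ft\}$, with $\alpha$ real. Every nonzero weight has $\alpha(H)\ne0$, and $\{T,T^*\}\in\ft$ for $T\in\cQ^\alpha$.
\item The supercharges have order $\frac12$ on the space $V$ of $H$, and satisfy the same polynomial relations on $V$ as on $\cD$. Each $T\in\cQ^\alpha$ maps $V_E$ into $V_{E+\alpha(H)}$, which is zero if $E+\alpha(H)<0$.
\item $e^{itH}\in\cN$ for all $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H_1=\sum Q_j^2$, where $(Q_j)$ is a basis of $\cQ$, and let $\ft$ be a maximal abelian subalgebra containing $H_1$. The least $C\geq0$ with $Q^2\le C^2H_1$ on $\cD$ defines a norm on $\cQ$. For $h\in\ft$, conjugation by $e^{ith}\in\pi(G_0)$ fixes $H_1$ and so preserves this norm. Hence $\ad h$ is diagonalizable on $\cQ_\CC$ with real eigenvalues. For $T\in\cQ^\alpha$, the element $\{T,T^*\}$ of $\cE$ commutes with $\ft$, so it lies in $\ft$. Every $h\in\cE$ satisfies $\pm h\le CH_1$ for some $C$. We can therefore choose $H\in\ft$ close to $H_1$, outside the kernels of the nonzero weights, with $H\ge\frac12H_1$. This proves (1).

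For $T\in\cQ^\alpha$ we have, on $\cD$,
$$HT=T(H+\alpha(H)),\qquad e^{itH}Te^{-itH}=e^{it\alpha(H)}T,\qquad \|Tv\|\le C\|H^{1/2}v\|.$$
A dense $e^{itH}$-invariant subspace of the Fr\'echet space $\cD^\infty=\bigcap_n\mathrm{Dom}(H^n)$ is dense in the topology of $\cD^\infty$ \cite{Pou}. This applies to $\cD$ and to $V$. The first and third formulas show that $T$ extends continuously to $\cD^\infty$, where all relations persist. The second shows that $T$ shifts spectral supports by $\alpha(H)$. This proves (2). Finally, $e^{itQ^2}\in\cN$ for all $Q\in\cQ$, so (3) follows from Lemma \ref{lie}.
\end{proof}

By (3), $V\cap\Ms$ is dense in any multiplet $\Ms$, and it is invariant under the supercharges.

\begin{definition}\label{free}
A multiplet $\Ms$ is
\begin{enumerate}
\item \emph{free bosonic} if $[Q,Q']$ is a scalar on $V\cap\Ms$ for all $Q,Q'\in\cQ$;
\item \emph{free fermionic} if there is a linear form $\ell$ on $\cQ$ such that $(Q-\ell(Q))^2$ is a scalar on $V\cap\Ms$ for all $Q\in\cQ$;
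\item \emph{interacting} otherwise.
\end{enumerate}
The \emph{rank} of a free fermionic multiplet is the dimension of the space of restrictions $Q|_\Ms$ modulo scalars.
\end{definition}

A free fermionic multiplet of rank $n$ is an irreducible module over the Clifford algebra on $n$ generators, so it has dimension $2^{\lfloor n/2\rfloor}$.

\begin{lemma}\label{two}
If every supercharge has at most two spectral values on $\Ms$, then $\Ms$ is free fermionic.
\end{lemma}

\begin{proof}
This is the classical argument for quadratic algebras. Every element of $\mathcal P=\cQ|_\Ms+\R1$ satisfies a quadratic equation. Let $\mathcal P_0$ consist of $0$ and the nonscalar elements of $\mathcal P$ with scalar square, and take nonzero $x,y\in\mathcal P_0$. If $y=sx+t$, then squaring gives $t=0$. Otherwise $1,x,y$ are independent. Modulo scalars, write $(x+y)^2=\lambda(x+y)$ and $(x-y)^2=\mu(x-y)$. Adding these gives $\lambda=\mu=0$. Thus $\mathcal P_0$ is a subspace. Completing the square gives $\mathcal P=\mathcal P_0\oplus\R1$, and the second component defines $\ell$.
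\end{proof}

\section{Characterization of the Group Generated by Supercharges}\label{sec3}

We first show that a single nonscalar bounded generator suffices to produce $SU(\Ms)$. We then show that such a generator exists unless $\Ms$ is free bosonic.

\subsection{Normalizer of the Bounded Generators}\label{sec3.1}

In this subsection, $\cQ$ may be any real vector space of essentially self-adjoint operators $W\to W$, of finite or infinite dimension. The algebra $\cN$ and its multiplets are defined as before.

For a closed group $\cL\subset U(\Hs)$, let $\fb(\cL)$ be the complex span of its bounded generators. These generators form a real vector space by Lemma \ref{lie}. Its unit ball is convex and strongly closed, hence ultraweakly closed. By the Krein--\v Smulian theorem, $\fb(\cL)$ is ultraweakly closed.

\begin{lemma}\label{parabola}
Let $Q$ be self-adjoint. Let $\fb\subset B(\Hs)$ be an ultraweakly closed subspace which is invariant under conjugation by all $U_{s,t}=e^{i(sQ+tQ^2)}$. Then $[P,\fb]\subset\fb$ for every spectral projection $P$ of $Q$.
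\end{lemma}

\begin{proof}
Let $f,g\in C_c^\infty(\R)$ have disjoint supports. The map $(\lambda,\mu)\mapsto(\lambda-\mu,\lambda^2-\mu^2)$ is a diffeomorphism from $\{\lambda\ne\mu\}$ onto $(\R\setminus\{0\})\times\R$. So $f(\lambda)g(\mu)=F(\lambda-\mu,\lambda^2-\mu^2)$ on $\R^2$ for some $F\in C_c^\infty(\R^2)$. Write $F(a,b)=\int\varphi(s,t)e^{i(sa+tb)}\,ds\,dt$ with $\varphi$ integrable. Then
$$f(Q)\,y\,g(Q)=\int\varphi(s,t)\,U_{s,t}\,y\,U_{s,t}^{-1}\,ds\,dt\qquad(y\in B(\Hs)).$$
Indeed, this is the spectral theorem on $\Hs\otimes\overline\Hs$ when $y$ is Hilbert--Schmidt, and both sides are ultraweakly continuous in $y$.

Thus $f(Q)yg(Q)\in\fb$ for $y\in\fb$. Bounded limits give $1_I(Q)\,y\,1_J(Q)\in\fb$ for disjoint compact sets $I,J$, and inner regularity extends this to disjoint Borel sets. Now use $[P,y]=Py(1-P)-(1-P)yP$.
\end{proof}

Let $\mathfrak{sl}(\Ms)\subset\cN e$ denote the simple Lie algebra of finite rank operators on $\Ms$ with trace zero.

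\begin{proposition}\label{three}
Let $\fn\subset\cN$ be the ultraweakly closed complex Lie algebra generated by the spectral projections of all $Q\in\cQ$. If some $Q^\circ\in\cQ$ has at least three spectral values on the multiplet $\Ms$, then $\mathfrak{sl}(\Ms)\subset\fn$.
\end{proposition}

\begin{proof}
Choose spectral projections $P_1,P_2,P_3$ of $Q^\circ$ with sum $1$ and all $P_ie\ne0$. Decomposing $\fn$ under the commuting maps $\ad P_i$ gives
$$\fn=\fn_0\oplus\bigoplus_{i\ne j}\fn_{ij},\qquad \fn_{ij}=P_i\fn P_j,$$
where $\fn_0$ commutes with the $P_i$. Let $\mathcal A$ be the associative algebra generated by the $P_i$ and the $\fn_{ij}$. Since $\fn^*=\fn$, its ultraweak closure $M\subset\cN$ is a von Neumann algebra. From $[\fn_0,\fn_{ij}]\subset\fn_{ij}$ we get $[\fn,M]\subset M$.

\emph{Step 1: reduction to a factor.} Let $z'$ be a central projection of $M$ and $x\in\fn$. Then $[x,z']\in M$, so $[x,z']=[x,z'^2]=2z'[x,z']$, which forces $[x,z']=0$. Thus $z'$ is central in $\cN$, and $z'e$ is $0$ or $e$. It follows that the smallest central projection $z\ge e$ of $M$ is a minimal central projection of $M$. So $R=Mz$ is a factor on $z\Hs$. Let $R'$ be its commutant there.

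\emph{Step 2: $z=e$ and $R=B(\Ms)$.} In this step we restrict all operators to $z\Hs$. Let $P$ be a spectral projection of some $Q\in\cQ$. The map $\delta=\ad P$ preserves $R$, and by the Jacobi identity also $R'$. So does
$$x\longmapsto\tfrac12(\delta^2+\delta)x=Px(1-P).$$
If $P$ lies in neither $R$ nor $R'$, this map is nonzero on both algebras. We then obtain nonzero $x\in R$ and $y\in R'$ with $x=Px(1-P)$ and $y=Py(1-P)$. Their product is zero, which is impossible for a factor and its commutant \cite[Theorem 5.5.4]{KR}. Hence $P\in R\cup R'$.

A group is never the union of two proper subgroups. Apply this first to the group of all reflections $1-2P$ belonging to a fixed $Q$. It shows that $Q$ is affiliated with $R$ or with $R'$. By Lemma \ref{lie}, each of these two conditions defines a subspace of $\cQ$, so one of them holds on all of $\cQ$. The second fails for $Q^\circ$, because $P_1z$ is a nonscalar element of the factor $R$. Therefore $\cN z=R$. Since $R$ is a factor, $z=e$.

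\emph{Step 3: products lie in $\fn$.} Consider products $x_1\cdots x_m$ with $x_r\in\fn_{i_{r-1}i_r}$, where consecutive indices are distinct. Let $J$ be the span of those products for which the sequence $i_0,\dots,i_m$ takes all three values. We claim that $P_iJP_j\subset\fn_{ij}$ for $i\ne j$.

If $i_{r-1},i_r,i_{r+1}$ are distinct, then $x_rx_{r+1}=[x_r,x_{r+1}]\in\fn_{i_{r-1}i_{r+1}}$, so the index $i_r$ can be deleted. This settles $m=2$. Let $m>2$, $i_0=i$, $i_m=j$, and let $k$ be the third value. By induction, it suffices to delete an index in this way so that $k$ still occurs. Some three consecutive indices are distinct, so this is possible if $k$ occurs more than once. If $k$ occurs once, there are at least two indices on one side of it, and the nearer of them can be deleted. The claim follows.

Now $J$ is a two-sided ideal of $\mathcal A$ containing $P_1\mathcal AP_2\mathcal AP_3$. Its ultraweak closure is an ideal of $M$ containing $P_1MP_2MP_3$. By Step 2, this ideal contains a nonzero element of the factor $B(\Ms)$, hence all of $B(\Ms)$. So $P_iB(\Ms)P_j\subset\fn$ for $i\ne j$. The rank one operators in these six spaces generate the Lie algebra $\mathfrak{sl}(\Ms)$.
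\end{proof}

\begin{theorem}\label{abstract}
Let $\cL$ be a closed group of unitaries in $\cN$, normalized by $e^{itQ}$ and $e^{itQ^2}$ for all $Q\in\cQ$ and $t\in\R$. Suppose that some element of $\cQ$ has at least three spectral values on the multiplet $\Ms$, and that some $B\in\fb(\cL)$ is not a scalar on $\Ms$. Then $SU(\Ms)\subset\cL$.
\end{theorem}

\begin{proof}
The normalizer $\{x\in B(\Hs):[x,\fb(\cL)]\subset\fb(\cL)\}$ is an ultraweakly closed Lie algebra. It contains $\fn$ by Lemma \ref{parabola}, and hence $\mathfrak{sl}(\Ms)$ by Proposition \ref{three}. So $\fb(\cL)\cap\mathfrak{sl}(\Ms)$ is an ideal of $\mathfrak{sl}(\Ms)$. It contains $[\mathfrak{sl}(\Ms),B]\ne0$, so it is all of $\mathfrak{sl}(\Ms)$. Exponentiating and taking the closure proves the theorem.
\end{proof}

\subsection{Existence of a Bounded Generator}

In the next lemma, $V$ is the space attached to an arbitrary self-adjoint operator $H\ge0$.

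\begin{lemma}\label{pair}
Let $A$ and $B$ be symmetric operators on $V$, of orders $\frac12$ and $1$, with $\{A,B\}=0$. Suppose that both are generators of a closed group $\cL$. Let $\Ms$ be a closed $\cL$-invariant subspace on which every element of $\fb(\cL)$ is a scalar. Then $AB=0$ on $V\cap\Ms$.
\end{lemma}

\begin{proof}
Summing the power series and using that $B$ is closed gives $Be^{-isA}v=e^{isA}Bv$ for $v\in V$. Since $V$ is a core and $s$ is arbitrary, $Be^{-isA}=e^{isA}B$ with equality of domains. So $e^{isA}$ commutes with $B^2$, and $\cos(sA)$ commutes with $B$. Consequently the operators $F_n=1_{[0,n]}(A^2)\,1_{[0,n]}(B^2)$ are projections which increase to $1$ and reduce both $A$ and $B$. On the range of $F_n$, the operators $A$ and $B$ are bounded and anticommute.

On $W=\bigcup_nF_n\Hs$ put $C=iAB=\frac i2[A,B]$. For a real polynomial $p=p(A^2,B^2)$ we have
$$[A,[A,pC]]=4A^2pC,\qquad [B,[B,pC]]=4B^2pC.$$
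Each $pC$ is essentially self-adjoint on $W$, so it is a generator of $\cL$ by Lemma \ref{lie}. By (F2), so is the bounded operator $K=e^{-A^2-B^2}C$. It is therefore a scalar on $\Ms$. Since it anticommutes with $A$, either $K$ or $A$ vanishes on $\Ms$. In both cases $AB=0$ on $W\cap\Ms$. For $v\in V\cap\Ms$ and $w\in V$ we conclude that $\langle w,ABv\rangle=\lim_n\langle AF_nw,BF_nv\rangle=0$.
\end{proof}

Anticommuting pairs arise as follows. For any operator $T$, with $h=\{T,T^*\}$, direct expansion gives $\{[T^*,T],T\}=[T^*,T^2]=[h,T]$. Hence, if $[h,T]=\lambda T$ with $\lambda$ real, then
\begin{equation}\label{sc}
c_T=[T^*,T]-\tfrac\lambda2\quad\text{anticommutes with $T$ and $T^*$,}\qquad\text{and}\qquad [T^{*2},T^2]=\lambda h.
\end{equation}

We now return to a unitary representation of $\mathcal G$, with $\ft$, $H$ and $V$ as in Lemma \ref{energy}.

\begin{proposition}\label{ccr}
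Let $\cL=U(1)\cK$. If every element of $\fb(\cL)$ is a scalar on the multiplet $\Ms$, then $\Ms$ is free bosonic.
\end{proposition}

\begin{proof}
Put $V_\Ms=V\cap\Ms$, and write $A\equiv B$ when $A=B$ on $V_\Ms$. For $a,b\in\cQ$ and $\lambda\in\R$, the operator $i[a,b]+\lambda$ has order $1$, so it is a generator of $\cL$ by Lemma \ref{lie}. We shall use several times that a symmetric locally nilpotent operator is zero.

\emph{Step 1: if $a,b\in\cQ$ and $[a^2,b]=0$, then $[a,b]\equiv0$.} The operator $c=i[a,b]$ satisfies $\{a,c\}=i[a^2,b]=0$. Lemma \ref{pair} gives $ac\equiv ca\equiv0$. So $c^3=ic(ab-ba)c\equiv0$, and $c\equiv0$.

\emph{Step 2: if $T\in\cQ^\alpha$, $\alpha\ne0$, $T\not\equiv0$ and $h=\{T,T^*\}$, then $[T^*,T]\equiv\frac12\alpha(h)\ne0$.} Let $c=c_T$ be given by \eqref{sc} with $\lambda=\alpha(h)$. Apply Lemma \ref{pair} to $c$ and each of the supercharges $T+T^*$ and $i(T-T^*)$. This gives $Tc\equiv T^*c\equiv0$, and hence
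$$c^2\equiv-\tfrac12\alpha(h)\,c.$$
Suppose $\alpha(h)=0$. Then $c\equiv0$, so $T$ and $T^*$ commute on $V_\Ms$. One of them is locally nilpotent, because $\alpha(H)\ne0$. So $T^*T\equiv0$, a contradiction.

After rescaling $T$, and replacing it by $T^*$ if necessary, we may assume $\alpha(h)=2$. Then $p=-c$ is an orthogonal projection on $V_\Ms$, with
$$Tp\equiv pT\equiv0,\qquad T^*T\equiv TT^*+1-p.$$
Hence $\|T^nv\|\ge\|(1-p)v\|$ for $v\in V_\Ms$ and $n\geq1$. If $v\in pV_\Ms$ and $Q\in\cQ$, then $T^{2n}Qv=(\ad T^2)^n(Q)\,v$. This is zero for large $n$, since $\cQ_\CC$ has finitely many weights. Thus $Qv\in pV_\Ms$. By summing power series, the closure of $pV_\Ms$ is $\cN$-invariant. It is not $\Ms$, since $T\not\equiv0$. So $p\equiv0$, as required.

\emph{Step 3: orthogonality of weights.} Call $\alpha$ \emph{active} if there is $T_\alpha\in\cQ^\alpha$ with $[T_\alpha^*,T_\alpha]\equiv1$ and $\alpha(h_\alpha)=2$, where $h_\alpha=\{T_\alpha,T_\alpha^*\}$. By Step 2, if $\beta\neq0$ and $\cQ^\beta\not\equiv0$, then $\beta$ or $-\beta$ is active. We claim that active weights $\alpha,\beta$ satisfy $\beta(h_\alpha)=0$ unless $\beta=\pm\alpha$.

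Put $T=T_\alpha$ and $N=TT^*$. Since $T$ is injective on $V_\Ms$, it is $T^*$ that is locally nilpotent. The identity $T^nT^{*n}\equiv N(N-1)\cdots(N-n+1)$ then shows that $h_\alpha\equiv2N+1$ is diagonalizable on $V_\Ms$, with odd integer eigenvalues. The injective operator $T_\beta$ shifts these by $\beta(h_\alpha)$. So $\beta(h_\alpha)$ is an even integer, and likewise $\alpha(h_\beta)$.

Let $\kappa$ be the trace form of the representation of $\cE_\CC$ on $\cQ_\CC$. It is invariant, it is positive semidefinite on $\ft$, and $\kappa(h_\alpha,h_\alpha)>0$. For $h\in\ft$, formula \eqref{sc} gives
$$2\kappa(h_\alpha,h)=\kappa(T^{*2},[T^2,h])=-2\alpha(h)\,\kappa(T^{*2},T^2).$$
So $\alpha(h)=2\kappa(h_\alpha,h)/\kappa(h_\alpha,h_\alpha)$, and similarly for $\beta$. Thus $\alpha(h_\beta)$ and $\beta(h_\alpha)$ vanish together and otherwise have the same sign. By the Cauchy--Schwarz inequality their product is at most $4$, with equality only if $\alpha$ and $\beta$ are proportional. If they are nonzero, they must both equal $\pm2$, and then $\beta=\pm\alpha$.

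\emph{Step 4: all commutators are scalars.} Fix an active $\alpha$, and put $T=T_\alpha$, $a=T+T^*$ and $b=i(T-T^*)$. By \eqref{sc}, the span $\mathfrak s$ of $a^2$, $b^2$ and $\{a,b\}$ is a real form of $\mathfrak{sl}_2(\CC)$. It acts on $\cQ$ and on the quotient $\cQ|_\Ms$.

By Step 3, $\ad h_\alpha$ has only the eigenvalues $0,\pm2$ on $(\cQ|_\Ms)_\CC$, and its kernel contains the images of all $\cQ^\beta$ with $\beta\ne\pm\alpha$. The maps $\ad T^2$ and $\ad T^{*2}$ shift eigenvalues by $\pm4$, so $\mathfrak s$ annihilates this kernel. By Weyl's theorem on complete reducibility, each real element of the kernel lifts to some $Q\in\cQ$ with $[a^2,Q]=[b^2,Q]=0$. Step 1 now gives
$$[T,\cQ^\beta]\equiv[T^*,\cQ^\beta]\equiv0\qquad(\beta\ne\pm\alpha).$$

Next let $S\in\cQ^\alpha$. By Step 2 and polarization, $[T^*,S]\equiv\mu$ for some $\mu\in\CC$. On $V_\Ms$, the operator $S'=S-\mu T$ commutes with $T^*$. It also commutes with $T^2$, because $6$ is not an eigenvalue of $\ad h_\alpha$. By \eqref{sc} it commutes with $h_\alpha$, so $2S'=[h_\alpha,S']\equiv0$. Thus $\cQ^\alpha\equiv\CC T$ and $\cQ^{-\alpha}\equiv\CC T^*$.

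Finally, real elements $a',b'$ of $\cQ^0$ satisfy $a'^2\in\ft$, hence $[a'^2,b']=0$ and $[a',b']\equiv0$ by Step 1. So the commutator of any two weight vectors is a scalar on $V_\Ms$.
\end{proof}

\subsection{The Three Types of Multiplets}

\begin{theorem}\label{main}
Let $\Ms$ be a multiplet in a unitary representation of a finite-dimensional Lie supergroup, and let $\cK$ be the closed group generated by the supercharges.
\begin{enumerate}
\item If $\Ms$ is interacting, then $SU(\Ms)\subset\cK$. Here $SU(\Ms)$ acts diagonally on the copies of $\Ms$ and trivially on their orthogonal complement.
\item If $\Ms$ is free bosonic, then the elements of $\cK$ commute on $\Ms$ up to phases.
\item If $\Ms$ is free fermionic of rank $n\ge2$, then $\cK$ acts on $\Ms$, up to phases, as an image of $\mathrm{Spin}(n+1)$. This image is $SU(\Ms)$ if and only if $n\in\{2,3,5\}$.
\end{enumerate}
\end{theorem}

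\begin{proof}
(1) By \eqref{rep}, the closed group $\cL=U(1)\cK$ is normalized by $\pi(G_0)$, and in particular by every $e^{itQ^2}$. Lemma \ref{two} and Proposition \ref{ccr} give the two remaining hypotheses of Theorem \ref{abstract}. So $SU(\Ms)\subset\cL$. Commutators of elements of $\cL$ lie in $\cK$, and the finite-dimensional special unitary groups are perfect. Hence $SU(\Ms)\subset\cK$.

(2) On $V\cap\Ms$ we have $Q'Q^k=Q^kQ'+k[Q',Q]Q^{k-1}$. Summing the power series shows that $e^{-isQ}Q'e^{isQ}$ and $Q'$ differ by a scalar on this core. So $e^{isQ}$ and $e^{itQ'}$ commute on $\Ms$ up to a phase.

(3) Up to scalars, the supercharges span the same space as Clifford generators $\gamma_1,\dots,\gamma_n$. The Lie algebra generated by these is spanned by the $\gamma_r$ and the $i\gamma_r\gamma_s$ with $r<s$, and is a nonzero quotient of $\mathfrak{so}(n+1)$. For $n=2,3$ it is spanned by the Pauli matrices. For $n=5$ it is $\mathfrak{so}(6)\cong\mathfrak{su}(4)$. For $n=4$ and $n\ge6$ its dimension is at most $n(n+1)/2<4^{\lfloor n/2\rfloor}-1$.
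\end{proof}

\begin{corollary}\label{sum}
If $\Hs$ is an orthogonal sum of infinite-dimensional multiplets, none of them free bosonic, then $\cK$ is the whole unitary group of $\cN$.
\end{corollary}

\begin{proof}
This unitary group is the product of the groups $U(\Ms)$ over the inequivalent multiplets. Each factor lies in $\cK$, and finite products are dense.
\end{proof}

\section{Control System using Supercharges}\label{sec4}

\subsection{Quantized Linear Control System}

A linear control system $\Sigma$ on $\mathcal G$, as defined in \cite{SPK}, is given by even control vectors $Y^1,\dots,Y^k\in\fg_0$, odd control vectors $\Xi^1,\dots,\Xi^l\in\fg_1$, and an even drift $X$ whose flow consists of automorphisms of $\mathcal G$. The flow defines a Lie supergroup $\mathcal G\rtimes\R$ with Lie superalgebra $\fg\rtimes\R X$.

\begin{definition}
A \emph{quantization} of $\Sigma$ is a unitary representation of $\mathcal G\rtimes\R$, together with the equation
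\begin{equation}\label{schr}
i\dot\psi=\Big(\widehat X+\sum_{i=1}^ku_i(t)\widehat Y^i+\sum_{j=1}^l\nu_j(t)\widehat\Xi^j\Big)\psi .
\end{equation}
The controls $(u,\nu)$ are piecewise constant, with values in a fixed neighbourhood $\Omega$ of $0$ in $\R^{k+l}$.
\end{definition}

If the flow of $X$ consists of conjugations by a one-parameter subgroup of $G_0$, then every unitary representation of $\mathcal G$ gives a quantization.

For constant controls, the Hamiltonian $A$ in \eqref{schr} is essentially self-adjoint on $\cD$. To see this, let $\Delta=1+\sum\widehat Z_r^2$, where $(Z_r)$ is a basis of $\fg_0\oplus\R X$. This operator is essentially self-adjoint on $\cD$ \cite{Nel}. Every $\widehat Z$, even or odd, satisfies $\|\widehat Zv\|\le C\|\Delta^{1/2}v\|$, and $[\Delta,A]=\sum\{\widehat Z_r,[\widehat Z_r,A]\}$. Hence
$$\|Av\|\le C\|\Delta v\|,\qquad |\langle v,[\Delta,A]v\rangle|\le C\langle v,\Delta v\rangle\qquad(v\in\cD).$$
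These are the hypotheses of Nelson's commutator theorem \cite[Theorem X.37]{RS}.

The propagators of \eqref{schr} therefore form a semigroup. Let $\cS$ be its closure in $U(\Hs)$.

\begin{definition}
The system \eqref{schr} is \emph{approximately controllable} if $U(1)\cS=U(\Hs)$.
\end{definition}

This means that every unitary operator can be realized, up to a phase, with arbitrary precision on any finite set of states.

\begin{definition}
The system $\Sigma$ satisfies the \emph{odd rank condition} if the smallest subspace of $\fg_1$ which contains $\Xi^1,\dots,\Xi^l$ and is invariant under $\ad X,\ad Y^1,\dots,\ad Y^k$ is $\fg_1$.
\end{definition}

\begin{remark}
The super ad-rank condition of \cite{SPK} requires the vectors $(\ad X)^rY^i$ and $(\ad X)^r\Xi^j$ to span $\fg$, so it implies the odd rank condition. The LSARC requires the same vectors to generate $\fg$ as a superalgebra. If the $(\ad X)^rY^i$ generate $\fg_0$, then the LSARC is equivalent to the odd rank condition. Indeed, the subspace in the definition is then a $\fg_0$-module, and its sum with $\fg_0$ is the generated superalgebra.
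\end{remark}

\subsection{Controllability}

\begin{theorem}\label{control}
Consider a quantization of a linear control system on a finite-dimensional Lie supergroup. Assume one of the following.
\begin{itemize}
\item[(a)] The odd rank condition holds, and $\widehat X$ has an orthonormal basis of eigenvectors.
\item[(b)] The odd rank condition holds with $\ad X$ omitted, and $\Omega=\R^{k+l}$.
\end{itemize}
Then:
\begin{enumerate}
\item $SU(\Ms)\subset\cS$ for every interacting multiplet $\Ms$. In case (b), the approximating propagators can be chosen of arbitrarily short duration.
\item Suppose that some supercharge is not a scalar. Then \eqref{schr} is approximately controllable if and only if $\Hs$ is a single multiplet which is either interacting or free fermionic of rank $2$, $3$ or $5$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $B$ be one of the control operators $\widehat Y^i,\widehat\Xi^j$. In case (a), the closure of $\{e^{-it\widehat X}:t\ge0\}$ is a closed subsemigroup of the compact group of diagonal unitaries, so it is a group. Hence, for small $\varepsilon>0$,
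$$F(t)=e^{it\widehat X}e^{-it(\widehat X\pm\varepsilon B)}\in\cS\qquad(t\ge0).$$
Since $F'(0)=\mp i\varepsilon B$ on $\cD$, (F1) shows that $B$, like $\widehat X$, is a generator of the closed group $\cS\cap\cS^{-1}$. The odd rank condition and Lemma \ref{lie} give $\cK\subset\cS$.

In case (b), let $\cS_0\subset\cS$ be the closed semigroup of unitaries that can be approximated in arbitrarily short time. The operator $e^{-i(t\widehat X+sB)}$ is a propagator of duration $t$ for any $s\in\R$. By (F2) it tends to $e^{-isB}$ as $t\to0$. So $B$ is a generator of $\cS_0\cap\cS_0^{-1}$, and Lemma \ref{lie} gives $\cK\subset\cS_0$.

Theorem \ref{main} now proves (1) and the sufficiency in (2).

Conversely, suppose that \eqref{schr} is approximately controllable. The normalizer of $\cK$ in $U(\Hs)$ is closed. By \eqref{rep} and Lemma \ref{lie} it contains all propagators, so it is $U(\Hs)$. By assumption, $\cK$ contains a nonscalar element $g$. Choose a unitary $U$ close to $1$ in norm, with $U-1$ of finite rank, which does not commute with $g$. Then $gUg^{-1}U^{-1}\in\cK$ is a noncentral element of $SU(E)$ for every sufficiently large finite-dimensional subspace $E$. Every proper normal subgroup of $SU(E)$ is central, so $SU(\Hs)\subset\cK$. In particular $\Hs$ is a multiplet, of dimension at least two. Parts (2) and (3) of Theorem \ref{main} exclude every free multiplet except the three listed.
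\end{proof}

\begin{remark}
The necessity in (2) uses neither (a) nor (b).
\end{remark}

\subsection{The Neveu--Schwarz Algebra}

Theorem \ref{abstract} and Lemma \ref{pair} do not require a finite-dimensional superalgebra. We apply them to the Neveu--Schwarz algebra, which underlies the Hamiltonian structure of the super KdV equation \cite{Mat}. Its generators $L_n$ $(n\in\mathbb Z)$ and $G_r$ $(r\in\mathbb Z+\frac12)$ satisfy
\begin{gather*}
[L_m,L_n]=(m-n)L_{m+n}+\tfrac c{12}(m^3-m)\delta_{m,-n},\qquad [L_m,G_r]=(\tfrac m2-r)G_{m+r},\\
\{G_r,G_s\}=2L_{r+s}+\tfrac c3(r^2-\tfrac14)\delta_{r,-s}.
\end{gather*}
A module is unitary if it has an inner product with $L_n^*=L_{-n}$ and $G_r^*=G_{-r}$.

\begin{theorem}\label{ns}
Let $V$ be an irreducible unitary lowest weight module with $c>0$. On the completion $\Hs$ of $V$, the system
$$i\dot\psi=\Big(L_0+u(t)\,(L_1+L_{-1}+L_2+L_{-2})+\nu(t)\,(G_{1/2}+G_{-1/2})\Big)\psi$$
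is approximately controllable, with controls in any neighbourhood of $0$ in $\R^2$.
\end{theorem}

\begin{proof}
The module $V$ is the space attached to $H=L_0$ in Section \ref{sec2}. The relation for $\{G_r,G_{-r}\}$ shows that each $G_r$ has order $\frac12$, so each $L_n$ has order $1$. Hence all symmetric finite linear combinations of $1$, the $L_n$ and the $G_r$ are essentially self-adjoint on $V$.

As in case (a) of Theorem \ref{control}, the drift and the two control operators are generators of $\cL=\cS\cap\cS^{-1}$. The complex Lie algebra they generate under commutators contains $L_{\pm1}$, $L_{\pm2}$ and $G_{\pm1/2}$, since $\ad L_0$ separates these. It therefore contains $1$ and all $L_n$ and $G_r$. Let $\cQ$ be the space of symmetric finite combinations of the $G_r$. By Lemma \ref{lie}, $Q$ and $Q^2$ are generators of $\cL$ for all $Q\in\cQ$.

By the same lemma, $e^{itL_0}\in\cN$. So a projection commuting with $\cN$ preserves $V$ and commutes with all $G_r$. Since $V$ is irreducible, $\cN=B(\Hs)$.

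Let $T=G_{-r}$ with $r>0$, and put $A=T+T^*$ and $h=\{T,T^*\}$. The operator $A'=i(T-T^*)$ is conjugate to $A$ under $e^{itL_0}$, and $A^2+A'^2=2h$ is unbounded. So $A$ has infinite spectrum. Since $[h,T]=2rT$, formula \eqref{sc} shows that $B=[T^*,T]-r$ anticommutes with $A$. It has order $1$ and is a generator of $\cL$. If $v$ is a lowest weight unit vector, with $L_0v=\lambda v$, then
$$Bv=(\rho-r)v,\qquad \|Av\|^2=\rho,\qquad\text{where }\rho=2\lambda+\tfrac c3(r^2-\tfrac14).$$
Thus $ABv\ne0$ for large $r$, and $\fb(\cL)$ contains a nonscalar element by Lemma \ref{pair}. Theorem \ref{abstract} gives $\cL=U(\Hs)$.
\end{proof}

\subsection{Examples}

In the first two examples, $G_0$ is taken simply connected.

\begin{example}
Consider Wigner's oscillator representations \cite{Wig} of $\mathfrak{osp}(1|2)$, the superalgebra written $\mathfrak{osp}(2|1)$ in \cite{SPK}. Fix $\mu>-\frac12$, and define $T$ on an orthonormal basis $e_0,e_1,\dots$ by
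$$Te_{n-1}=\sqrt n\,e_n\quad(n\text{ even}),\qquad Te_{n-1}=\sqrt{n+2\mu}\,e_n\quad(n\text{ odd}).$$
The supercharges are spanned by $T+T^*$ and $i(T-T^*)$. Take $\widehat X=\frac12\{T,T^*\}$ and the single odd control $T+T^*$. Then
$$\widehat Xe_n=(n+\mu+\tfrac12)e_n,\qquad i[\widehat X,T+T^*]=i(T-T^*),\qquad [T^*,T]e_n=(1+2\mu(-1)^n)e_n.$$
So hypothesis (a) holds, and $\Hs$ is a single multiplet, which is free exactly when $\mu=0$. The system is therefore approximately controllable if and only if $\mu\ne0$, although its spectrum is equally spaced for every $\mu$. The exceptional case is the forced harmonic oscillator of \cite{MR}.
\end{example}

\begin{example}
Take $n\ge1$ bosonic modes $a_i$ and $m\ge1$ fermionic modes $f_j$, with the $a_i$ commuting with the $f_j$ and $f_j^*$. The $4mn$ products of $a_i$ or $a_i^*$ with $f_j$ or $f_j^*$ span $\cQ_\CC$ for the oscillator representation of $\mathfrak{osp}(2m|2n)$. Consider the single-input system
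$$i\dot\psi=\Big(\sum_i\omega_ia_i^*a_i+\sum_j\epsilon_jf_j^*f_j+\nu(t)\sum_{i,j}g_{ij}(a_i+a_i^*)(f_j+f_j^*)\Big)\psi$$
with real coefficients. Suppose that all $g_{ij}\ne0$ and that the $4mn$ numbers $\pm\omega_i\pm\epsilon_j$ are distinct. These numbers are the eigenvalues of $\ad\widehat X$ on $\cQ_\CC$, so the odd rank condition holds.

Under the even part, the Fock space splits into four inequivalent irreducible subspaces, labelled by the parities of the boson number and the fermion number. The supercharges reverse both parities. So there are two inequivalent multiplets $\Hs_\pm$, labelled by the parity of the total particle number. They are infinite-dimensional, and $[a_1f_1^*,a_1^*f_1]$ is a scalar on neither. The propagators preserve $\Hs_\pm$, so Theorem \ref{control} gives
$$\cS=U(\Hs_+)\times U(\Hs_-).$$
The frequencies may all be integers. For $m=n=1$ this is the Rabi model with modulated coupling, and the frequency condition reads $\omega\epsilon\ne0$ and $|\omega|\ne|\epsilon|$.
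\end{example}

\begin{example}
The LSARC cannot replace the odd rank condition. Let $\mathfrak{su}(2|1)$ act on $\CC^3$, the supercharges being the Hermitian combinations of the matrix units $E_{13},E_{31},E_{23},E_{32}$. This is an interacting multiplet. Take zero drift and the two odd controls
$$Q_1=i(E_{13}-E_{31}),\qquad Q_2=i(E_{23}-E_{32}).$$
Since $i[Q_1^2,Q_2]=E_{23}+E_{32}$ and $i[Q_2^2,Q_1]=E_{13}+E_{31}$, they generate the whole superalgebra. However, every propagator is a real orthogonal matrix, so the system is not approximately controllable.
\end{example}

\section{Conclusion}\label{sec5}

On a multiplet of a finite-dimensional Lie supergroup, the supercharges generate the whole special unitary group unless they are free Bose fields or, up to constants, free Fermi fields. For a quantized linear system whose drift has a basis of eigenvectors, one rank computation in $\fg_1$ therefore gives approximate control of all interacting multiplets at once. In particular, the super ad-rank condition is sufficient for this. The results concern real controls and approximation in the strong topology. They give no bound on the control time when the inputs are bounded, and they do not describe the part of a representation that contains no multiplet.

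\end{document}
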